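# Asplund Decompositions with a Prescribed Convex Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monotone operator $T$ on $\mathbb R^n$ whose domain has interior can be written as $\partial f+A$ with $A$ acyclic. We show that $f$ can be prescribed, up to an arbitrarily small $\mathcal C^1$ error, on any connected open set $U$ where $T$ is $\mathcal C^1$ with nonconstant curl. The target may be any convex $f_0$ such that $T-\nabla f_0$ is monotone and both $\nabla f_0$ and $T-\nabla f_0$ are locally strongly monotone on $U$. Consequently, a strongly monotone $\mathcal C^1$ operator has a unique Asplund decomposition exactly when it is a gradient plus a skew linear map. Otherwise a generic convex summand leaves an acyclic remainder, and $f$ can have an arbitrarily small Lipschitz constant. This uniqueness criterion fails for Lipschitz operators in every dimension $n\ge2$.

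**Key words.** monotone operators, acyclic operators, Asplund decomposition, uniqueness, Baire category

**AMS subject classifications.** 47H05, 52A41, 54E52

## 1. Introduction

Let $n\ge 2$, and let $B$ be the closed unit ball of $\mathbb R^n$. An operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *monotone* if
$$\langle x^*-y^*,x-y\rangle\ge0\qquad\text{for all }x^*\in T(x),\ y^*\in T(y).$$
It is *maximal monotone* if it also has no proper monotone extension, and *strongly monotone* if $T-\mu I$ is monotone for some $\mu>0$. A monotone operator $A$ is *acyclic* if, in every representation $A=\partial g+R$ with $g$ proper, lower semicontinuous, and convex and $R$ monotone, $g$ is affine on $\operatorname{dom}A$.

Borwein and Wiersma [4, Theorem 13], updating a result of Asplund [1], proved that a single-valued maximal monotone $T$ with $\operatorname{int}\operatorname{dom}T\neq\emptyset$ has an *Asplund decomposition* $T=\nabla f+A$, with $f$ convex and $A$ acyclic. If $\operatorname{ran}T\subset MB$, then $f$ may be taken $M$-Lipschitz. They also studied the *decomposable* operators, those of the form $\partial f+S$ with $S$ skew linear. Infinite-dimensional versions of the existence theorem are discussed in [3] and [6, section 3.1], and linear relations are treated in [2]. Recently Lee, Ryu, and Yun [10] computed an Asplund decomposition of a nonlinear saddle operator, and Shugart [13] showed that sums of acyclic operators need not be acyclic.

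The existence proof uses Zorn's lemma and does not say which functions $f$ can occur. The analogy with the symmetric part of a matrix suggests that $T$ determines $f$ up to an affine function. Such uniqueness is in fact asserted in the introduction of [13], although the counterexample there does not depend on it.

We show that $f$ can often be chosen almost at will. Suppose $T$ is $\mathcal C^1$ with nonconstant curl on a connected open set $U$; elsewhere it may be multivalued. Take any splitting of $T$ into a subdifferential $\partial f_0$ and a monotone remainder, both locally strongly monotone on $U$. Our main result, Theorem 9, gives an Asplund decomposition with $f$ arbitrarily close to $f_0$ on $U$. Its remainder stays acyclic when restricted to any ball in $U$ on which the curl is nonconstant. For strongly monotone, indecomposable $\mathcal C^1$ operators, the Lipschitz constant $M$ of [4] can therefore be replaced by any positive number, with no assumption on the range.

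Section 2 restates the problem as an inequality for Hessians and recovers the known existence theorem. Section 3 contains three lemmas, which lead to the main theorem in section 4. Section 5 shows that a $\mathcal C^1$ operator with a locally strongly convex summand has a unique Asplund decomposition if and only if it is decomposable. Section 6 shows that "$\mathcal C^1$" cannot be weakened to "Lipschitz."

The combination of fine oscillations with Baire's theorem is borrowed from the theory of differential inclusions [7] and convex integration [8]. An older result in a similar spirit is the density of extremal convex functions, due to Johansen [9] and Bronshtein [5].

## 2. Convex summands

For a locally integrable vector field $u$ on an open set, let $Du=(\partial_ju_i)$ be its distributional Jacobian, and put
$$\mathcal Eu:=\tfrac12(Du+Du^\top),\qquad \operatorname{curl}u:=Du-Du^\top .$$
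Hessians $\nabla^2f$ and inequalities between symmetric matrices are also understood in the sense of distributions. We write $a\otimes b=ab^\top$ and $P:Q=\sum_{i,j}P_{ij}Q_{ij}$. Matrices carry the operator norm, and $\rho_r$ is a standard mollifier. The space $C(\Omega)$ carries the completely metrizable topology of locally uniform convergence. A set is *residual* if it contains a dense $G_\delta$.

Parts (1) and (2) below are in [12, Chapter 12], and part (3) follows by mollification.

**Fact 1.**

1. *A maximal monotone $T$ has closed graph, and its domain lies between a convex set and the closure of that set. On $\operatorname{int}\operatorname{dom}T$ it is locally bounded and almost everywhere single valued. If its range is bounded, its domain is $\mathbb R^n$.*
2. *The sum of two maximal monotone operators whose domains have a common interior point is maximal monotone.*
3. *On an open convex set, $\mathcal Eu\ge0$ if and only if $u$ is monotone on a subset of full measure, and a continuous $f$ is convex if and only if $\nabla^2f\ge0$. A continuous function with locally bounded Hessian has a locally Lipschitz gradient.*

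In sections 2, 4, and 5, $T$ is maximal monotone and $\Omega:=\operatorname{int}\operatorname{dom}T\ne\emptyset$. Thus $\Omega$ is convex and $\operatorname{dom}T\subset\overline\Omega$. A convex function on $\Omega$ is identified with the lower semicontinuous hull of its extension by $+\infty$. The *summands* of $T$ are the members of
$$\mathcal K(T):=\{f\in C(\Omega)\mid 0\le\nabla^2f\le\mathcal ET\},$$
a closed convex subset of $C(\Omega)$. A summand $f$ is an *Asplund potential* if every convex $g$ with $f+g\in\mathcal K(T)$ is affine.

**Lemma 1.** *Let $f\in\mathcal K(T)$.*

(i) *There is exactly one maximal monotone $A_f$ with $\operatorname{int}\operatorname{dom}A_f=\Omega$ and $T=\partial f+A_f$.*

(ii) *$A_f$ is acyclic if and only if $f$ is an Asplund potential.*

*Proof.* We first show that maximal monotone operators $P$ and $Q$ coincide if their domains have interior $\Omega$ and they agree almost everywhere on $\Omega$. By closedness and local boundedness, $P(z)\cap Q(z)\neq\emptyset$ for every $z\in\Omega$.

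Let $x^*\in P(x)$, $y^*\in Q(y)$, and $m=(x+y)/2$. Fix $c\in\Omega$ and $c^*\in P(c)$. For $0<t<1$, put $z_t=m+t(c-m)\in\Omega$ and choose $z_t^*\in P(z_t)\cap Q(z_t)$. Monotonicity gives
$$\langle x^*,x-z_t\rangle+\langle y^*,y-z_t\rangle\ge2t\langle z_t^*,m-c\rangle\ge2t\langle c^*,m-c\rangle .$$
Letting $t\to0$ yields $\langle x^*-y^*,x-y\rangle\ge0$, so $P=Q$ by maximality.

(i) The field $T-\nabla f$ is monotone on a subset of $\Omega$ of full measure. Take a maximal monotone extension of it; by Fact 1, its domain contains $\Omega$. Adding the normal cone mapping of $\overline\Omega$ gives a maximal monotone $A_f$ with $\operatorname{int}\operatorname{dom}A_f=\Omega$. The operator $\partial f+A_f$ is maximal monotone and agrees with $T$ almost everywhere on $\Omega$, so it equals $T$. Any other candidate equals $T-\nabla f$ almost everywhere, and hence equals $A_f$.

(ii) If $A_f=\partial g+R$ with $R$ monotone, then $g$ is finite on $\Omega$ and $R=T-\nabla f-\nabla g$ almost everywhere there. Thus $f+g\in\mathcal K(T)$. If $f$ is an Asplund potential, then $g$ is affine on $\Omega$, and hence on $\overline\Omega$ by convexity and lower semicontinuity.

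Conversely, suppose $g$ is convex and nonaffine with $f+g\in\mathcal K(T)$. Then $g\in\mathcal K(A_f)$, and (i) applied to $A_f$ shows that $A_f$ is not acyclic. $\square$

By an *Asplund decomposition* we mean $T=\partial f+A_f$ with $f$ an Asplund potential. It is *unique* if any two Asplund potentials differ by an affine function. When $T$ is single valued and everywhere defined, these are all the representations of $T$ as a subdifferential plus an acyclic operator.

The next lemma is essentially the existence theorem of [1, 3, 4]. We include a proof of the form we need.

**Lemma 2** (existence). *Let $f\in\mathcal K(T)$.*

(i) *There is a convex $g$ such that $f+g$ is an Asplund potential.*

(ii) *If $\operatorname{ran}T\subset MB$, then $f$ plus a suitable linear function is $M$-Lipschitz.*

*Proof.* (i) Put $A=A_f$, and choose $x_0\in\Omega$ with $A(x_0)$ a singleton. Let
$$\mathcal G=\{g\in\mathcal K(A)\mid g\ge g(x_0)=0\}.$$
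For $g\in\mathcal G$, write $A=\partial g+R$ by Lemma 1. Since $0\in\partial g(x_0)$, we have $R(x_0)=A(x_0)$. For $x\in\Omega$, $u\in\partial g(x)$, and $r\in R(x)$,
$$0\le g(x)\le\langle u,x-x_0\rangle\le\langle u+r-A(x_0),x-x_0\rangle .$$
As $u+r\in A(x)$, the convex functions in $\mathcal G$ are locally uniformly bounded. Hence the nonempty closed set $\mathcal G$ is compact.

Take a dense sequence $(x_j)$ in $\Omega$ and numbers $c_j>0$ with $\sum c_j\sup_{g\in\mathcal G}g(x_j)<\infty$. Let $g$ maximize $\sum c_jg(x_j)$ over $\mathcal G$. Suppose $h$ is convex and $g+h\in\mathcal K(A)$. After subtracting an affine function from $h$, we have $h\ge h(x_0)=0$. Then $g+h\in\mathcal G$, which forces $h=0$.

(ii) Here $\Omega=\mathbb R^n$. Fix $a\in A_f(0)$. For $u\in\partial f(x)$ and $r\in A_f(x)$,
$$f(x)-f(0)+\langle a,x\rangle\le\langle u+r,x\rangle\le M\|x\|.$$
A convex function on $\mathbb R^n$ with this upper bound is $M$-Lipschitz. $\square$

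## 3. Rigidity of Hessians

The first lemma says that most entries of a bounded Hessian can be recovered from its values on a fine family of parallel layers. It is an elementary instance of compensated compactness [14]. A *weight* is a continuous, nonnegative, $1$-periodic function on $\mathbb R$ with mean one.

**Lemma 3** (thin layers). *Let $V$ be open, let $\nu\in\mathbb R^n\setminus\{0\}$, and let $H:V\to\mathbb R^{n\times n}$ be continuous with compact support and $\langle H\nu,\nu\rangle\equiv0$. For each $\delta>0$ there is $k_0$ such that*
$$\Big|\int_V\big(\chi(k\langle\nu,x\rangle)-1\big)\,H:\nabla^2h\,dx\Big|\le\delta\,\|\nabla^2h\|_{L^\infty(V)}$$
*for all $k\ge k_0$, all weights $\chi$, and all $h\in C(V)$ with bounded Hessian.*

*Proof.* We may assume that $\|\nu\|=1$ and $\|\nabla^2h\|_{L^\infty}\le1$. By a partition of unity, we may take $V$ to be a ball. Subtracting a linear function, we may suppose that $\|\nabla h\|$ is bounded by the radius of $V$.

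In an orthonormal basis containing $\nu$, the function $H:\nabla^2h$ is a sum of terms $w\,\partial_\tau\partial_bh$ with $\tau\perp\nu$ and $w\in C_c(V)$. The integrals $\int_V\chi(k\langle\nu,x\rangle)\,dx$ are bounded independently of $\chi$ and of $k\ge1$. By uniform approximation, it therefore suffices to treat one such term with $w\in C_c^\infty(V)$.

The function $\Psi(t)=\int_0^t(\chi-1)$ satisfies $|\Psi|\le1$. Integrating by parts along $\tau$ and then along $\nu$ gives
$$\int_V\Psi'(k\langle\nu,x\rangle)\,w\,\partial_\tau\partial_bh\,dx=\frac1k\int_V\Psi(k\langle\nu,x\rangle)\,\partial_\nu(\partial_\tau w\,\partial_bh)\,dx .$$
The right side is $O(1/k)$, uniformly in $\chi$ and $h$. $\square$

For the rest of this section, $V$ is a nonempty connected open set and $E$ is a continuous field of symmetric positive definite matrices on $V$. Consider the vector space
$$\mathcal N(E,V):=\{\lambda\in L^\infty(V)\mid \lambda E=\nabla^2g\text{ for some }g\in C(V)\}.$$
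The next lemma resembles the rigidity theorems for quasiregular mappings [11]. We derive it from Nečas's inequality [15, Chapter I, Proposition 1.2], in the following form. Let $W$ be a ball, let $\lambda$ and $G_{jk}$ belong to $L^2(W)$, and suppose $\partial_k\lambda=\sum_j\partial_jG_{jk}$ for each $k$. Then
$$\|\lambda-\lambda_W\|_{L^2(W)}\le C_n\|G\|_{L^2(W)},\tag{3.1}$$
where $\lambda_W$ is the mean of $\lambda$ over $W$. By scaling, $C_n$ depends only on $n$.

**Lemma 4** (proportional Hessians).

(i) *A member of $\mathcal N(E,V)$ that vanishes almost everywhere on a nonempty open subset of $V$ is zero.*

(ii) *$\dim\mathcal N(E,V)\le1$.*

*Proof.* Fix $y\in V$ and put $F=E(y)^{-1}E-I$. If $\lambda\in\mathcal N(E,V)$, then $\partial_k(\lambda E_{ij})=\partial_j(\lambda E_{ik})$. Multiplying by $(E(y)^{-1})_{ij}$ and summing over $i$ and $j$ gives
$$(n-1)\,\partial_k\lambda=\sum_j\partial_j(\lambda F_{jk})-\partial_k(\lambda\operatorname{tr}F).$$
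The field $F$ is continuous and $F(y)=0$. By (3.1), $y$ therefore has a neighborhood $V_y\subset V$ such that
$$\|\lambda-\lambda_W\|_{L^2(W)}\le2^{-n-1}\|\lambda\|_{L^2(W)}\tag{3.2}$$
for all balls $W\subset V_y$ and all $\lambda\in\mathcal N(E,V)$.

(i) Let $W\subset V_y$ be a ball, and suppose $\lambda$ vanishes on the concentric ball of half the radius. Then
$$\|\lambda\|_{L^2(W)}\le(1+2^{n/2})\|\lambda-\lambda_W\|_{L^2(W)},$$
so (3.2) gives $\lambda=0$ on $W$.

Now let $Z\ne\emptyset$ be the largest open subset of $V$ on which $\lambda=0$ almost everywhere. If $Z\neq V$, there is $y\in V\cap\partial Z$. Take $x\in Z$ close to $y$ and put $d=\operatorname{dist}(x,\mathbb R^n\setminus Z)\le\|x-y\|$. The open ball of radius $2d$ about $x$ lies in $V_y$, and hence in $Z$. This contradicts the definition of $d$.

(ii) Fix a ball $W\subset V_y$. By (3.2) and (i), the linear functional $\lambda\mapsto\lambda_W$ is injective on $\mathcal N(E,V)$. $\square$

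**Fact 2.** *Let $v$ be locally Lipschitz and let $X$ be a continuous vector field on an open set. If $\langle X,\nabla v\rangle=0$ almost everywhere, then $v$ is constant along every integral curve of $X$.*

*Proof.* The functions
$$\langle X(x),\nabla(v*\rho_r)(x)\rangle=\int\langle X(x)-X(y),\nabla v(y)\rangle\rho_r(x-y)\,dy$$
tend to zero locally uniformly as $r\to0$. Integrate along the curve. $\square$

We can now show that, unless $E$ is itself a Hessian, adding a small Hessian to $E$ makes the space $\mathcal N$ trivial.

**Lemma 5.** *Suppose that for each $\psi\in C_c^\infty(V)$ we have $\mathcal N(E+t\nabla^2\psi,V)\ne\{0\}$ for all sufficiently small $t\ge0$. Then $E$ is a Hessian on $V$.*

*Proof.* Take a nonzero $\lambda\in\mathcal N(E,V)$, with $\lambda E=\nabla^2g$. It suffices to show that $\nabla\lambda=0$ near an arbitrary point of $V$, which we take to be the origin.

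Let $W$ be an open ball of radius $R$ about $0$ with $\overline W\subset V$. Put
$$X=-e_1+\frac{E_{12}}{E_{22}}e_2,\qquad C=\max_{\overline W}\|X\|,\qquad r=\frac R{2C+2}.$$
Choose a smooth $\varphi:\mathbb R\to\mathbb R$ with $\varphi''=0$ on $(-\infty,-r]$ and $\varphi''>0$ on $(-r,\infty)$. Choose $\psi\in C_c^\infty(V)$ equal to $\varphi(x_1)$ on $W$. For a small $t>0$, the field $\tilde E=E+t\nabla^2\psi$ is positive definite, and there is a nonzero $\tilde\lambda\in\mathcal N(\tilde E,V)$, with $\tilde\lambda\tilde E=\nabla^2\tilde g$.

On the convex set $W^-=W\cap\{x_1<-r\}$ we have $\tilde E=E$. By Lemma 4(i), neither $\lambda$ nor $\tilde\lambda$ restricts to zero on $W^-$. By Lemma 4(ii), $\tilde\lambda=c\lambda$ on $W^-$ for a constant $c\neq0$. The function $h=\tilde g-cg$ satisfies
$$\nabla^2h=(\tilde\lambda-c\lambda)E+t\tilde\lambda\varphi''(x_1)\,e_1\otimes e_1\qquad\text{on }W.\tag{3.3}$$
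Thus $v=\partial_2h$ is locally Lipschitz, with $\nabla v=(\tilde\lambda-c\lambda)Ee_2$ on $W$. In particular, $v$ is constant on $W^-$, and $\langle X,\nabla v\rangle=0$ almost everywhere on $W$.

Let $\|x\|<r$. Since $r+2rC<R$, Peano's theorem gives an integral curve of $X$ that starts at $x$ and remains in $W$ for time $2r$. It ends in $W^-$. By Fact 2, $v$ is constant on $\{\|x\|<r\}$, so $\tilde\lambda=c\lambda$ on this ball. There (3.3) becomes
$$\nabla^2h=tc\lambda\varphi''(x_1)\,e_1\otimes e_1 .$$
For $j\ge2$ we obtain $\partial_j\big(tc\lambda\varphi''(x_1)\big)=\partial_1(\partial_1\partial_jh)=0$. As $\varphi''(x_1)$ is smooth and positive on the ball, $\partial_j\lambda=0$ there. Repeating the argument with the first two coordinates exchanged gives $\partial_1\lambda=0$ near $0$. $\square$

## 4. Prescribing the convex part

A summand $f$ is *strict* on an open set $U\subset\Omega$ if each point of $U$ has a neighborhood on which
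$$\delta I\le\nabla^2f\le\mathcal ET-\delta I$$
for some $\delta>0$. This says that $\nabla f$ and $T-\nabla f$ are locally strongly monotone on $U$.

Until Theorem 9 we fix an open set $U\subset\Omega$ on which $T$ is single valued and $\mathcal C^1$, a summand $f_0$ that is strict on $U$, and a continuous function $\varepsilon:U\to(0,\infty]$. Every summand has locally bounded Hessian on $U$, and so is $\mathcal C^1$ there. Put
$$E_f:=\mathcal ET-\nabla^2f,\qquad \mathcal X:=\{f\in\mathcal K(T)\mid |f-f_0|+\|\nabla f-\nabla f_0\|\le\varepsilon\text{ on }U\}.$$
The set $\mathcal X$ is convex and contains $f_0$. When differentiable convex functions converge to a differentiable limit, so do their gradients. Hence $\mathcal X$ is closed in $C(\Omega)$, and Baire's theorem applies to it.

Fix also a nonempty, bounded, connected open set $V$ with $\overline V\subset U$. Call $f\in\mathcal X$ *regular* if, on some open neighborhood of $\overline V$ in $U$, the function $f$ is $\mathcal C^2$, the matrices $\nabla^2f$ and $E_f$ are positive definite, and $|f-f_0|+\|\nabla f-\nabla f_0\|<\varepsilon$.

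Given a regular $f$, choose a bounded open $N\supset\overline V$ whose closure lies in that neighborhood. The conditions defining $\mathcal X$ are local. Therefore $f+\psi$ is again regular whenever $\psi\in C_c^\infty(N)$ is small in $\mathcal C^1$ and both $\nabla^2f+\nabla^2\psi$ and $E_f-\nabla^2\psi$ are positive definite on $N$.

**Lemma 6.** *The regular functions are dense in $\mathcal X$.*

*Proof.* Let $f\in\mathcal X$. Replacing $f$ by $(1-t)f+tf_0$ with small $t>0$, we may assume that $f$ is strict on $U$ and satisfies the inequality defining $\mathcal X$ strictly. Take $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline V$, and set $\tilde f_r=f+\zeta\,(f*\rho_r-f)$.

As $r\to0$, $f*\rho_r\to f$ in $\mathcal C^1$ near $\operatorname{supp}\zeta$. Hence
$$\nabla^2\tilde f_r=(1-\zeta)\nabla^2f+\zeta\,(\nabla^2f)*\rho_r+o(1),$$
where the error is uniform and supported in $\operatorname{supp}\zeta$. Since $\mathcal ET$ is continuous on $U$, $(\mathcal ET)*\rho_r\to\mathcal ET$ uniformly on $\operatorname{supp}\zeta$. So for small $r$ the function $\tilde f_r$ is a strict summand on $U$, and it is regular. $\square$

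For $\eta>0$ define
$$\mathcal Q:=\Big\{g\in C(V)\ \Big|\ 0\le\nabla^2g\le\mathcal ET\text{ on }V,\ \int_V\Delta g\ge\eta\Big\},$$
$$\mathcal F(V,\eta):=\{f\in\mathcal X\mid\nabla^2g\le E_f\text{ on }V\text{ for some }g\in\mathcal Q\}.$$
The Hessians of members of $\mathcal Q$ are uniformly bounded, and $V$ is connected. After affine functions are subtracted, every sequence in $\mathcal Q$ therefore has a subsequence that converges locally uniformly to a member of $\mathcal Q$, with the Hessians converging weak\* in $L^\infty(V)$. It follows that $\mathcal F(V,\eta)$ is closed.

**Lemma 7.** *If $f$ is regular and lies in the interior $\mathcal O$ of $\mathcal F(V,\eta)$ relative to $\mathcal X$, then $\mathcal N(E_f,V)\neq\{0\}$.*

*Proof.* Write $\operatorname{adj}E=(\det E)E^{-1}$, which is a polynomial in the entries of $E$. We prove the following claim by induction on the size of a finite set $\Lambda$ of unit vectors.

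*Claim.* For every regular $f\in\mathcal O$ there is $g\in\mathcal Q$ with $\nabla^2g\le E_f$ and
$$\langle\nabla^2g\,(\operatorname{adj}E_f)\,\xi,\tau\rangle=0\quad\text{a.e. on }V,\qquad\text{for all }\xi\in\Lambda,\ \tau\perp\xi.\tag{4.1}$$

For $\Lambda=\emptyset$ this follows from the definition of $\mathcal F(V,\eta)$. Assume it for $\Lambda$. Fix another unit vector $\nu$ and a regular $f\in\mathcal O$, with $N$ as above. On $\overline N$ put
$$E=E_f,\qquad s=\langle E^{-1}\nu,\nu\rangle^{-1},\qquad z=(\operatorname{adj}E)\nu .$$
The Cauchy–Schwarz inequality and its equality case give
$$s\,\nu\otimes\nu\le E,\qquad s\langle\nu,z\rangle^2=\langle Ez,z\rangle.\tag{4.2}$$

We perturb $f$ so that the remainder almost degenerates in the direction $z$ on thin layers orthogonal to $\nu$. For $j\ge2$, choose $s_j\in C_c^\infty(N)$ with $0\le s_j\le(1-1/j)s$ and $s_j\to s$ uniformly on $\overline V$. Choose a smooth $1$-periodic $\Phi_j$ and a weight $\chi_j$ such that $-1/j\le\Phi_j''\le1$ and $\Phi_j''=1$ on $\operatorname{supp}\chi_j$. Set
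$$\psi_j(x)=k_j^{-2}s_j(x)\,\Phi_j(k_j\langle\nu,x\rangle),\qquad f_j=f+\psi_j,$$
with $k_j\ge j$ so large that $\|\psi_j\|_{\mathcal C^1}\le1/j$ and
$$\big\|\nabla^2\psi_j-s_j\,\Phi_j''(k_j\langle\nu,x\rangle)\,\nu\otimes\nu\big\|\le j^{-2}.\tag{4.3}$$
By (4.2) and (4.3), on $N$ we have
$$\nabla^2f_j\ge\nabla^2f-\big(j^{-1}\max s+j^{-2}\big)I,\qquad E_{f_j}\ge j^{-1}E-j^{-2}I .$$
So for large $j$ the function $f_j$ is regular and belongs to $\mathcal O$. Let $g_j\in\mathcal Q$ be given by the induction hypothesis for $f_j$. Along a subsequence, $\nabla^2g_j\to\nabla^2g$ weak\* for some $g\in\mathcal Q$.

Since $\Phi_j''$ has mean zero and is at least $-1/j$, we have $\int_0^1|\Phi_j''|\le2/j$. Thus the uniformly bounded fields $E_{f_j}$ converge to $E$ in $L^1(V)$, and $\operatorname{adj}E_{f_j}\to\operatorname{adj}E$ in $L^1(V)$. Consequently $\nabla^2g\le E$, and (4.1) holds for every $\xi\in\Lambda$.

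It remains to check (4.1) for $\xi=\nu$. At almost every $x\in V$ with $\chi_j(k_j\langle\nu,x\rangle)\ne0$, (4.2) and (4.3) give
$$0\le\langle\nabla^2g_j\,z,z\rangle\le\langle E_{f_j}z,z\rangle\le(s-s_j)\langle\nu,z\rangle^2+j^{-2}\|z\|^2 .$$
The matrices $\nabla^2g_j$ are positive semidefinite and uniformly bounded. So the essential supremum of $\|\nabla^2g_j\,z\|$ over these layers tends to zero. For $w\in C_c(V)$ and $\tau\perp\nu$, it follows that
$$\int_V\chi_j(k_j\langle\nu,x\rangle)\,w\,\langle\nabla^2g_j\,z,\tau\rangle\,dx\to0 .$$
Lemma 3, with $H=w\,\tau\otimes z$, lets us delete the factor $\chi_j$ without changing the limit. Hence $\int_Vw\langle\nabla^2g\,z,\tau\rangle=0$ for all $w$, and the claim is proved.

Now take $\Lambda=\{e_1,\dots,e_n,(e_1+\dots+e_n)/\sqrt n\}$. By (4.1), these vectors are eigenvectors of $\nabla^2g\,(\operatorname{adj}E_f)$ almost everywhere, so that matrix is a multiple of the identity. Thus $\nabla^2g=\lambda E_f$ with $0\le\lambda\le1$. Finally, $\lambda$ is nonzero because $\int_V\Delta g\ge\eta$. $\square$

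**Proposition 8.** *If $\operatorname{curl}T$ is nonconstant on $V$, then $\mathcal F(V,\eta)$ is nowhere dense in $\mathcal X$.*

*Proof.* Otherwise Lemma 6 gives a regular $f$ in the interior $\mathcal O$ of this closed set. For $\psi\in C_c^\infty(V)$ and small $t\ge0$, the function $f-t\psi$ is regular and lies in $\mathcal O$. By Lemma 7, $\mathcal N(E_f+t\nabla^2\psi,V)\ne\{0\}$.

Lemma 5 now shows that $E_f$ is a Hessian on $V$, and hence so is $\mathcal ET$. Therefore
$$\partial_k(\operatorname{curl}T)_{ij}=2\big(\partial_j(\mathcal ET)_{ik}-\partial_i(\mathcal ET)_{jk}\big)=0$$
on the connected set $V$, a contradiction. $\square$

We say that $A$ is *acyclic inside* a connected open set $W\subset\Omega$ if every $g\in C(W)$ with $0\le\nabla^2g\le\mathcal EA$ on $W$ is affine. This implies acyclicity with respect to $W$ in the sense of [4], which tests only decompositions of the whole operator $A$.

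We can now state the main result. Part (i) records the known theorem, and part (ii) is the improvement.

**Theorem 9** (Asplund decomposition with a prescribed convex part). *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with $\Omega=\operatorname{int}\operatorname{dom}T\neq\emptyset$.*

(i) *$T$ has an Asplund decomposition. If $\operatorname{ran}T\subset MB$, every Asplund potential is $M$-Lipschitz after a linear function is added.*

(ii) *Suppose $T$ is $\mathcal C^1$ with nonconstant curl on a connected open set $U\subset\Omega$. Let $f_0\in\mathcal K(T)$ be strict on $U$, and let $\varepsilon:U\to(0,\infty]$ be continuous. Then $T$ has an Asplund decomposition $T=\partial f+A$ with*
$$|f(x)-f_0(x)|+\|\nabla f(x)-\nabla f_0(x)\|\le\varepsilon(x)\qquad\text{for all }x\in U,$$
*in which $A$ is acyclic inside every connected open $W\subset U$ on which $\operatorname{curl}T$ is nonconstant.*

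*Proof.* (i) This follows from Lemmas 1 and 2, since $0\in\mathcal K(T)$.

(ii) Consider the open balls with rational centers and radii whose closures lie in $U$. Let $\mathcal V$ be the countable family of connected finite unions of such balls on which $\operatorname{curl}T$ is nonconstant. By Proposition 8 and Baire's theorem,
$$\mathcal R:=\mathcal X\setminus\bigcup_{V\in\mathcal V}\ \bigcup_{m\ge1}\mathcal F(V,1/m)$$
is a dense $G_\delta$ in $\mathcal X$. Take $f_1\in\mathcal R$.

Let $W$ be as in the statement, and let $g\in C(W)$ satisfy $0\le\nabla^2g\le E_{f_1}$. Any point of $W$ can be joined by paths in $W$ to two points with different curls. Covering these paths by small balls shows that the point lies in some $V\in\mathcal V$ with $V\subset W$. Since $f_1\in\mathcal R$, we have $\int_V\Delta g=0$, so $\nabla^2g=0$ on $V$. Thus $g$ is affine, and $A_{f_1}$ is acyclic inside $W$.

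By Lemma 2 there is a convex $g$ on $\Omega$ such that $f=f_1+g$ is an Asplund potential. The case $W=U$ shows that $g$ is affine on $U$. After subtracting this affine function, we have $f=f_1$ on $U$. Then $f$ and $A=A_f$ have the required properties. $\square$

**Corollary 10** (generic and small potentials). *Suppose $T$ is $\mathcal C^1$ with nonconstant curl on a connected, dense, open subset $U$ of $\Omega$.*

(i) *If some summand is strict on $U$, then the Asplund potentials are residual in $\mathcal K(T)$.*

(ii) *If $T$ is strongly monotone, then (i) applies, and for every $L>0$ some Asplund potential is $L$-Lipschitz on $\Omega$.*

*Proof.* (i) Take $\varepsilon\equiv\infty$, so that $\mathcal X=\mathcal K(T)$. A convex function on $\Omega$ that is affine on $U$ is affine. Hence every member of $\mathcal R$ is an Asplund potential.

(ii) Let $\mathcal ET\ge\mu I$ with $\mu>0$, and let $0<\delta<\min\{\mu,L/2\}$. The function $f_0(x)=\delta\sqrt{1+\|x\|^2}$ is a strict summand on $\Omega$. Theorem 9 with $\varepsilon\equiv L/2$ gives an Asplund potential $f$ with $\|\nabla f\|\le L$ on $U$. By convexity, $f(x)-f(y)\le L\|x-y\|$ for $x\in U$ and $y\in\Omega$. By density, this holds for all $x,y\in\Omega$. $\square$

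*Example 11.* For the operator
$$T(x,y)=(2x+\cos x\sin y,\ 2y-\sin x\cos y),$$
Lee, Ryu, and Yun [10, Theorem 2.4] found the strongly convex Asplund potential $h(x)+h(y)$, where $h''=2-|\sin|$. Here
$$\mathcal ET=\operatorname{diag}(2-\sin x\sin y,\ 2+\sin x\sin y)\ge I,\qquad(\operatorname{curl}T)_{12}=2\cos x\cos y .$$
So $T$ also has Asplund potentials with arbitrarily small Lipschitz constants. For each $c\in(0,1)$ it has one that differs from $c(x^2+y^2)/2$ by at most $e^{-x^2-y^2}$. In these new decompositions the remainder can be taken acyclic inside every disc.

## 5. Uniqueness

Call $T$ *nondegenerate* if it has a summand that is strict on $\Omega$. This is equivalent to having a locally strongly convex summand, since half of such a summand is strict. Strongly monotone operators are nondegenerate. The next theorem links the two kinds of decomposition studied in [4].

**Theorem 12** (uniqueness). *Let $T$ be maximal monotone, nondegenerate, and $\mathcal C^1$ on $\Omega\neq\emptyset$. The following are equivalent:*

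1. *$T$ is decomposable;*
2. *$\operatorname{curl}T$ is constant on $\Omega$;*
3. *the Asplund decomposition of $T$ is unique;*
4. *up to affine functions, $T$ has at most countably many Asplund potentials.*

*If these conditions fail, the Asplund potentials are residual in $\mathcal K(T)$.*

*Proof.* The implications (1)$\Rightarrow$(2) and (3)$\Rightarrow$(4) are clear.

Assume (2), and put $S=\frac12\operatorname{curl}T$. The Jacobian of $T-S$ is symmetric on the convex set $\Omega$, so $T-S=\nabla f$ there, with $\nabla^2f=\mathcal ET\ge0$. The first step in the proof of Lemma 1 gives $T=\partial f+S$, which is (1). Moreover, $f-g$ is convex for every summand $g$. Hence every Asplund potential differs from $f$ by an affine function, which is (3).

If (2) fails, the Asplund potentials are residual by Corollary 10. Each class of summands modulo affine functions is closed. It is also nowhere dense, because $\mathcal K(T)$ is convex and contains at least two classes. By Baire's theorem, (4) fails. $\square$

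Nondegeneracy cannot be omitted, even for polynomial operators.

*Example 13.* Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$, and let $T(x)=\|x\|^2(x+\sqrt3Jx)$. Then $\operatorname{curl}T=4\sqrt3\,\|x\|^2J$ and
$$\langle DT(x)v,v\rangle=\langle\sqrt3\,x+Jx,\ v\rangle^2 .$$
So $T$ is monotone and indecomposable. The quadratic form vanishes at $v=X(x):=-x+\sqrt3Jx$. Every summand $g$ therefore satisfies $\nabla^2g\,X=0$ almost everywhere. By Fact 2, $\nabla g$ is constant along the integral curves of $X$, all of which converge to $0$. Thus $g$ is affine, so $T$ is acyclic and its Asplund decomposition is unique.

When the Jacobian is positive definite, nondegeneracy follows from a growth condition.

**Proposition 14.** *Let $T:\mathbb R^n\to\mathbb R^n$ be $\mathcal C^1$, with $\mathcal ET$ positive definite everywhere. If some summand $g$ tends to $+\infty$ at infinity, then $T$ is nondegenerate.*

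*Proof.* By convexity, $g(x)\ge2\delta\|x\|-C$ for some $\delta>0$ and $C$. Given a ball $W$, choose $c$ so that $q=c+\delta\sqrt{1+\|x\|^2}$ exceeds $g+1$ on $W$. Let $\theta$ be smooth and convex with $\theta(t)=|t|$ for $|t|\ge1$, and put
$$g_W=\tfrac12\big(g+q+\theta(g-q)\big).$$
The function $(a,b)\mapsto a+b+\theta(a-b)$ is convex and nondecreasing in each variable, so $g_W$ is convex. It has locally bounded Hessian, equals $q$ on $W$, and equals $g$ outside a compact set. Since $\mathcal ET$ is continuous and positive definite, $t_Wg_W\in\mathcal K(T)$ for some $t_W>0$.

Let balls $W_j$ exhaust $\mathbb R^n$. For sufficiently small $c_j>0$, the series $\sum c_jt_{W_j}g_{W_j}$ converges to a locally strongly convex summand. $\square$

**Corollary 15** (the plane). *Let $T:\mathbb R^2\to\mathbb R^2$ be $\mathcal C^1$, with $\mathcal ET$ positive definite everywhere. Then either the Asplund decomposition of $T$ is unique, or the Asplund potentials are residual in $\mathcal K(T)$.*

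*Proof.* Suppose that $\operatorname{dom}g^*$ has an interior point $p$ for some summand $g$, where $g^*$ is the Fenchel conjugate. Then $g-\langle p,\cdot\rangle$ tends to $+\infty$ at infinity, so Proposition 14 and Theorem 12 apply.

Otherwise $\operatorname{ran}\nabla g$ lies in a line for each summand $g$. Hence $g(x)=\varphi(\langle\nu,x\rangle)$ up to a linear term, for some unit vector $\nu$. The same $\nu$ serves for all summands: if two nonaffine summands had independent directions, the gradient of their average would have a range with interior.

Take $\nu=e_1$. By (4.2) and Fubini's theorem, $\varphi(x_1)$ is a summand exactly when $0\le\varphi''\le m$, where
$$m(t)=\inf_{y\in\mathbb R}\langle\mathcal ET(t,y)^{-1}e_1,e_1\rangle^{-1}.$$
The function $m$ is nonnegative, upper semicontinuous, and locally bounded. Choosing $\varphi''=m$ gives a summand $f$ such that $f-g$ is convex for all $g\in\mathcal K(T)$. Uniqueness follows. $\square$

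## 6. A Lipschitz counterexample

We now show that Theorems 9(ii) and 12 fail for Lipschitz operators. Let $\mathcal M$ be the set of monotone $1$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$. It is completely metrizable under locally uniform convergence.

**Proposition 16.** *For every $A$ in a residual subset of $\mathcal M$, each $h\in C(\mathbb R^n)$ with locally bounded Hessian and $\nabla^2h\le\mathcal EA$ is concave.*

*Proof.* Fix an open ball $W$, a nonnegative $w\in C_c^\infty(W)$ with $\int w=1$, a unit vector $v$, and an integer $m\ge1$. Let $\mathcal S$ consist of those $A\in\mathcal M$ for which some $h\in C(W)$ satisfies
$$\|\nabla^2h\|_{L^\infty(W)}\le m,\qquad\nabla^2h\le\mathcal EA\ \text{ on }W,\qquad\int w\,\langle\nabla^2h\,v,v\rangle\ge1/m.\tag{6.1}$$
The set $\mathcal S$ is closed by the Arzelà–Ascoli theorem. Countably many such sets cover all $A$ that violate the conclusion. Indeed, it suffices to use balls of integer radius about $0$, rational translates of the mollifiers $\rho_{1/i}$, and a countable dense set of directions. So we need only prove that $\mathcal S$ has empty interior.

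Let $\mathcal U$ be the open set of matrices $P$ with $\|P\|<1$ and $P+P^\top$ positive definite. Smooth maps whose Jacobians lie everywhere in $\mathcal U$ belong to $\mathcal M$. They are dense there, as the approximations $(1-t)A*\rho_r+tI/2$ show. Fix such a map $A_0$. We approximate it by maps outside $\mathcal S$.

Choose $\eta>0$ with $(3nm+5)\eta<1/m$, and put
$$\sigma=v\otimes v-\eta\,(I-v\otimes v).$$
The vectors $\xi=\sqrt\eta\,v\pm u$, with $u\perp v$ and $\|u\|=1$, satisfy $\langle\sigma\xi,\xi\rangle=0$ and span $\mathbb R^n$. Choose a basis $\xi_1,\dots,\xi_n$ among them, and write $DA_0=\sum_ib_i\otimes\xi_i$ with smooth vector fields $b_i$. The set
$$Z=\{tDA_0(x)\mid\eta\le t\le1,\ x\in\overline W\}$$
is a compact subset of $\mathcal U$. Choose $d\in(0,\eta)$ so that every matrix within $2d$ of $Z$ lies in $\mathcal U$.

For a large integer $p$, put $\ell=np$. Let $(a_j,\nu_j)$, $0\le j<\ell$, run $p$ times through the list $\big(-\frac{1-\eta}{p}b_i,\ \xi_i\big)$, $i=1,\dots,n$. Define
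$$P_0=DA_0,\qquad P_{j+1}=P_j+a_j\otimes\nu_j,$$
so that $P_\ell=\eta\,DA_0$. Take $p$ so large that $P_j(x)+t\,a_j(x)\otimes\nu_j$ is within $d$ of $Z$ for all $j<\ell$, $|t|\le1$, and $x\in\overline W$.

Starting from $A_0$ and $w_0=w$, we construct smooth maps $A_j$ and nonnegative functions $w_j\in C_c^\infty(W)$ such that
$$DA_j\in\mathcal U\ \text{ everywhere},\qquad\|DA_j-P_j\|<d\ \text{ on }\operatorname{supp}w_j.\tag{6.2}$$
Fix a smooth weight $\chi$ and a smooth $1$-periodic $\Phi$ with $|\Phi'|\le1$ and $\Phi'=1$ on $\operatorname{supp}\chi$. Given $A_j$ and $w_j$, choose $\zeta\in C_c^\infty(W)$ such that $0\le\zeta\le1$, $\zeta=1$ on $\operatorname{supp}w_j$, and $\|DA_j-P_j\|<d$ on $\operatorname{supp}\zeta$. Set
$$A_{j+1}=A_j+k^{-1}\Phi(k\langle\nu_j,x\rangle)\,\zeta a_j,\qquad w_{j+1}=\chi(k\langle\nu_j,x\rangle)\,w_j .$$
The Jacobian is unchanged off $\operatorname{supp}\zeta$, and on that set
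$$DA_{j+1}=DA_j+\zeta\,\Phi'(k\langle\nu_j,x\rangle)\,a_j\otimes\nu_j+O(1/k).$$
For large $k$ this is within $2d$ of $Z$. On $\operatorname{supp}w_{j+1}$ the factor $\zeta\Phi'$ equals one. So (6.2) holds for $j+1$ when $k$ is large.

As $k\to\infty$, we have $A_{j+1}\to A_j$ uniformly and $\int w_{j+1}\to\int w_j$. Lemma 3 with $H=w_j\sigma$ also gives $\int(w_{j+1}-w_j)\,\sigma:\nabla^2h\to0$, uniformly over all $h$ with $\|\nabla^2h\|_{L^\infty(W)}\le m$. Taking $k$ large at each of the $\ell$ steps, we obtain $A_\ell\in\mathcal M$ as close to $A_0$ as we wish, with
$$\int w_\ell\le2,\qquad\|DA_\ell\|\le2\eta\ \text{ on }\operatorname{supp}w_\ell,\qquad\Big|\int(w_\ell-w)\,\sigma:\nabla^2h\Big|\le\eta$$
for all such $h$.

Suppose $h$ satisfies the first two conditions of (6.1) with $A=A_\ell$. Since $|\sigma:\nabla^2h-\langle\nabla^2h\,v,v\rangle|\le nm\eta$, we get
$$\int w\langle\nabla^2h\,v,v\rangle\le nm\eta+\eta+\int w_\ell\,\sigma:\nabla^2h\le nm\eta+\eta+2(2\eta+nm\eta)<\frac1m .$$
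Thus $A_\ell\notin\mathcal S$. $\square$

**Theorem 17** (sharpness). *For every $n\ge2$ there is a strongly monotone Lipschitz operator $T:\mathbb R^n\to\mathbb R^n$ that is indecomposable and has a unique Asplund decomposition.*

*Proof.* The affine maps form a proper closed subset of $\mathcal M$, so some nonaffine $A$ has the property in Proposition 16. Put $T=I+A$ and $q=\frac12\|\cdot\|^2\in\mathcal K(T)$.

Every summand $f$ has bounded Hessian and satisfies $\nabla^2(f-q)\le\mathcal EA$. Hence $q-f$ is convex. Up to affine functions, $q$ is therefore the only Asplund potential.

If $T=\nabla f+S$ with $S$ skew linear, then $\nabla^2f=\mathcal ET$, so $f$ is an Asplund potential. Then $f-q$ is affine, and so is $A$, a contradiction. $\square$

For this operator the curl is nonconstant and $q/2$ is a strict summand, yet $q/2$ is not a limit of Asplund potentials.

## 7. Conclusion

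For nondegenerate $\mathcal C^1$ operators there are only two possibilities. Either the acyclic part is skew, up to a constant, and the decomposition is unique, or a generic convex summand already leaves an acyclic remainder. In the second case, a statement about the convex part of $T$ has to specify which decomposition is meant.

Our arguments are finite dimensional and rely on Baire's theorem. They leave the following questions open.

1. Does Theorem 9(ii) hold in Hilbert space?
2. When $T$ is smooth, its Asplund potentials have locally Lipschitz gradients. When can one of them be chosen $\mathcal C^2$?
3. Does the alternative of Corollary 15 hold for $n\ge3$?

## References

[1] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., 18 (1970), pp. 1–9.

[2] H. H. Bauschke, X. Wang, and L. Yao, *On Borwein–Wiersma decompositions of monotone linear relations*, SIAM J. Optim., 20 (2010), pp. 2636–2652.

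[3] J. M. Borwein, *Maximal monotonicity via convex analysis*, J. Convex Anal., 13 (2006), pp. 561–586.

[4] J. Borwein and H. Wiersma, *Asplund decomposition of monotone operators*, SIAM J. Optim., 18 (2007), pp. 946–960.

[5] E. M. Bronshtein, *Extremal convex functions*, Siberian Math. J., 19 (1978), pp. 6–12.

[6] P. L. Combettes, *Monotone operator theory in convex optimization*, Math. Program., 170 (2018), pp. 177–206.

[7] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, Boston, 1999.

[8] M. Gromov, *Partial Differential Relations*, Springer-Verlag, Berlin, 1986.

[9] S. Johansen, *The extremal convex functions*, Math. Scand., 34 (1974), pp. 61–68.

[10] J. Lee, E. K. Ryu, and C. Yun, *Nesterov acceleration with operator decomposition*, preprint, arXiv:2604.11105, 2026.

[11] Yu. G. Reshetnyak, *Space Mappings with Bounded Distortion*, AMS, Providence, RI, 1989.

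[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[13] H. Shugart, *Acyclic monotone operators are not closed under addition*, preprint, arXiv:2604.22570, 2026.

[14] L. Tartar, *Compensated compactness and applications to partial differential equations*, in Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV, Pitman, Boston, 1979, pp. 136–212.

[15] R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*, North-Holland, Amsterdam, 1977.
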